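# A Short Convergence Proof for Multiplicative Updates in Sparse Non-Negative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Fedorov, Nalci, Giri, Rao, Nguyen and Garudadri that reweighted $\ell_1$ and $\ell_2$ multiplicative updates for sparse non-negative least squares (S-NNLS) converge to the set of stationary points. We derive it from one elementary descent inequality, without expectation-maximization (EM) theory, convexity or a rank assumption. A second short argument removes the restrictions on the smoothing parameter $\tau$: for every $\tau>0$ and every positive initialization, the whole sequence converges to a single stationary point.

## 1. Introduction

Given data $x\in\mathbb R^d_+$ and a dictionary $W\in\mathbb R_+^{d\times n}$, the S-NNLS problem asks for a sparse $h\ge 0$ with $Wh\approx x$. The dictionary is usually overcomplete ($n>d$), and sparsity is encouraged by a penalty. Fedorov et al. [1] obtain logarithmic penalties from scale mixture priors and minimize the resulting objective by a multiplicative update rule (MUR) of Lee–Seung type [2]. Their main result [1, Theorem 4] is that the iterates approach the set of Karush–Kuhn–Tucker (KKT) points.

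The difficulty with any MUR is that a fixed point with zero entries need not be a KKT point. Convex objectives are treated by Eggermont [3] and Sha et al. [4]. For matrix factorization, Lin [5] modifies the update, Gillis and Glineur [6] bound the entries away from zero, and Zhao and Tan [7] study $\ell_1$ and Tikhonov penalties.

For logarithmic penalties, the only earlier proof we know is that of [1]. It bounds the objective by an EM surrogate and bounds that surrogate by a second one, using a matrix inequality from [2]. It then proves coercivity from the mixture representation and checks the hypotheses of Wu's theorem [8] by a strict convexity argument. That argument takes $W^TW$ to be positive definite, which is impossible when $n>d$. We work with the objective directly and use none of these results.

### 1.1. Contributions of the Paper

- The convergence theorem of [1] is derived from scalar inequalities. Appendices A and B below replace Appendices A, C, D and E of [1] and the results cited there.
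- Convergence of the whole sequence is proved for every $\tau>0$. From a positive start, the limit satisfies the ordinary KKT conditions, with no passage to the limit $\tau\to0$.

### 1.2. Notation

Vector and matrix inequalities are entrywise. We write $h^{(t)}$ for the $t$'th iterate, $h^+$ for the successor of $h$, and $\partial_i$ for $\partial/\partial h_i$. We use the convention $0^0=1$.

## 2. Sparse Non-Negative Least Squares Framework Specification

Let $z\in\{1,2\}$ and $\lambda,\tau>0$. The prior on each coefficient has the power function form of [1], meaning that its density is proportional to $(\tau+h_i^z)^{-\alpha}$ on $[0,\infty)$. Integrability forces $\alpha z>1$.

For a data matrix $X\geq 0$, both the objective $L(H)$ and the MUR of [1] separate over columns. It is therefore enough to treat one column $x$. Put $A=W^TW\ge0$, $b=W^Tx\ge0$ and $\mu=\lambda\alpha$. The objective is

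$$
F(h)=\tfrac12\|x-Wh\|_2^2+\mu\sum_{i=1}^n\log(\tau+h_i^z),\qquad h\ge0. \tag{1}
$$

The factor $\frac12$ matches the gradient and KKT formulas of [1, Appendix A and Section 7.3]. It makes $F$ a scaled negative log-posterior for noise variance $\sigma^2=\lambda$, where [1] writes $\lambda=2\sigma^2$. We have

$$
\partial_iF(h)=D_i(h)-b_i,\qquad D_i(h)=(Ah)_i+\frac{\mu z\,h_i^{z-1}}{\tau+h_i^z}.
$$

With one inner iteration ($S=1$), the update analyzed in [1, Appendix E] is

$$
h_i^+=r_ih_i,\qquad r_i=\begin{cases}b_i/D_i(h)&\text{if }h_i>0,\\ 1&\text{if }h_i=0.\end{cases} \tag{2}
$$

It is well defined because $D_i(h)>0$ when $h_i>0$. A point $h\ge0$ is *stationary* if, for all $i$,

$$
h_i\,\partial_iF(h)=0, \tag{3}
$$

$$
\partial_iF(h)\ge0\quad\text{whenever }h_i=0. \tag{4}
$$

If column $i$ of $W$ is zero, then $b_i=0$, the entry $h_i$ vanishes after one step, and (3)–(4) hold for that $i$. We discard such columns, so that $A_{ii}>0$.

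Theorem 4 of [1] assumes that $W$ has full rank and that one of the following holds:

- **(C1)** $z=1$ and $\tau\max_i b_i\le\lambda$ for every column of $X$.
- **(C2)** $z=2$ and $\tau\to0$.

The limit in (C2) enters the proof in [1] only through (4). There the derivative at a zero entry is taken to be $\lim_{h_i\downarrow0}\lim_{\tau\downarrow0}\partial_iF=+\infty$. We first prove the theorem in this original sense, and then with the actual derivative for every $\tau>0$.

## 3. Analysis

### 3.1. Monotonicity of $F$ under (2)

One estimate controls the iterates, the objective values and the step lengths.

**Lemma 1.** *For every $h\ge0$, we have $0\le h_i^+\le b_i/A_{ii}$ and*

$$
F(h^+)\le F(h)-\tfrac12\sum_iA_{ii}(h_i^+-h_i)^2. \tag{5}
$$

*Proof.* See Appendix A. ∎

### 3.2. Convergence to the Set of Stationary Points

**Theorem 1.** *Let $\tau>0$ and $h^{(0)}\ge0$. The iterates of (2) are bounded and $h^{(t+1)}-h^{(t)}\to0$. Every limit point $h^*$ satisfies (3), and $F(h^{(t)})$ converges monotonically to $F(h^*)$.*

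*Proof.* See Appendix B. ∎

**Corollary 1** ([1, Theorem 4], without the rank assumption). *Assume (C1), or (C2) in the sense of [1]. From any $h^{(0)}\ge0$, the iterates converge to the set of stationary points, and $F(h^{(t)})$ converges monotonically to the value of $F$ at a stationary point.*

*Proof.* A bounded sequence converges to the set of its limit points, so by Theorem 1 only (4) remains. Let $h_i^*=0$. Under (C1) we have $\alpha>1$, so
$$\partial_iF(h^*)\ge\mu/\tau-b_i\ge\lambda/\tau-b_i\ge0.$$
Under (C2) the derivative in (4) is $+\infty$. ∎

### 3.3. Convergence of the Whole Sequence

For $z=2$ and a fixed $\tau>0$, however small, the penalty has slope zero at the origin. Condition (4) with the actual derivative therefore needs an argument that is absent from [1]. We obtain it by showing that the iterates have no continuum of fixed points along which to drift. Clearing denominators in (3) gives the polynomial system

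$$
h_i\,g_i(h)\,(\tau+h_i^z)+\mu z\,h_i^z=0\quad(1\le i\le n),\qquad g(h)=W^T(Wh-x). \tag{6}
$$

**Lemma 2.** *Let $W$ and $x$ be real, with entries of any sign, and let $\mu>0$ and $\tau\ge0$. Then (6) has at most countably many solutions in $\mathbb C^n$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $z\in\{1,2\}$, $\tau>0$ and $h^{(0)}\ge0$. The iterates of (2) converge to a point $h^*$ that satisfies (3) for all $i$, and satisfies (4), with the actual derivative, for all $i$ with $h_i^{(0)}>0$. In particular, $h^*$ is stationary if $h^{(0)}>0$ or if (C1) holds.*

*Proof.* See Appendix D. ∎

The positivity assumption cannot be dropped for $z=2$, since $h=0$ is a fixed point and $\nabla F(0)=-b$.

### 3.4. Two Variants of the Iteration

*Setting $\tau=0$.* One could also read (C2) as putting $\tau=0$ in the update, although the prior is then improper. The iterates still converge. The limit has zero derivative at its positive entries and slope $+\infty$ at its zero entries.

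*Freezing entries.* The pseudocode of [1, Algorithm 1] permanently freezes any entry that repeats its value once. The proof in [1] ignores this rule and analyzes (2). If the rule is enforced, convergence and monotonicity still hold, and so do the conclusions about (3)–(4) for every entry not frozen at a positive value.

Both claims are proved in Appendix E. The exception for frozen entries is unavoidable. Take

$$
z=\tau=1,\quad\alpha=2,\quad\lambda=8,\quad W=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad x=\begin{pmatrix}8\\0\end{pmatrix},\quad h^{(0)}=\begin{pmatrix}3\\1\end{pmatrix}.
$$

Then $W$ has full rank, $b=(8,8)^T$ and (C1) holds. Since $D_1(h^{(0)})=8$, the first entry freezes at $3$. For $h_2\le1$ we have $D_2\ge11$, so $h_2\to0$. But $\partial_1F(3,0)=-1$. The theorem of [1] must therefore be read, as in its proof, as a statement about (2).

### 3.5. Relation to Existing Approaches

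The three bounds behind Lemma 1 are known. The quadratic bound is that of Lee and Seung [2], in the form used in [4]. The tangent bound on the logarithm underlies reweighting [9]. Bounding lower powers by a common higher power is a device of Yang and Oja [10]. We add these bounds and keep the remainder, which makes a general convergence theorem unnecessary.

The outline of Appendix D is classical in emission tomography [11], where strict concavity of the log-likelihood limits the number of fixed points. Lemma 2 plays that role for the non-convex objective (1), and we have not seen it elsewhere. The second step of its proof is a standard conjugation argument from field theory.

## 4. Conclusion

The convergence theorem of [1] follows from the single inequality (5), for overcomplete and rank-deficient dictionaries alike. Countability of the fixed points then gives convergence to one KKT point for every $\tau>0$ and every positive start. The block-sparse and matrix factorization extensions in [1] are not addressed here.

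## Appendix A. Proof of Lemma 1

Write $D_i=D_i(h)$. Since $A\ge0$, we have $D_i\ge A_{ii}h_i$, which gives $h_i^+\le b_i/A_{ii}$.

Up to a constant, $F(h)$ is the sum of $\frac12h^TAh$, $-b^Th$ and the penalty. Because $A$ is symmetric and non-negative, the inequality $r_ir_j\le(r_i^2+r_j^2)/2$ gives

$$
\tfrac12(h^+)^TAh^+-\tfrac12h^TAh\le\sum_ih_i(Ah)_i\,\frac{r_i^2-1}{2}.
$$

The inequalities $\log u\le u-1$ and $r^z-1\le z(r^2-1)/2$ give

$$
\mu\log\frac{\tau+r_i^zh_i^z}{\tau+h_i^z}\le\frac{\mu z\,h_i^z}{\tau+h_i^z}\cdot\frac{r_i^2-1}{2}.
$$

By (2), the $i$'th linear term changes by $-b_ih_i(r_i-1)=-h_iD_i\,r_i(r_i-1)$. Adding the three contributions,

$$
F(h^+)-F(h)\le\sum_ih_iD_i\Big(\frac{r_i^2-1}{2}-r_i(r_i-1)\Big)=-\frac12\sum_ih_iD_i(r_i-1)^2.
$$

Using $D_i\ge A_{ii}h_i$ once more yields (5). ∎

## Appendix B. Proof of Theorem 1

By Lemma 1, the iterates are bounded and $F(h^{(t)})$ is non-increasing. Since $F\ge n\mu\log\tau$, these values converge. By continuity, their limit is $F(h^*)$ for every limit point $h^*$. Inequality (5) now gives $h^{(t+1)}-h^{(t)}\to0$. Finally, (2) implies

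$$
h_i^{(t)}\,\partial_iF(h^{(t)})=D_i(h^{(t)})\,\big(h_i^{(t)}-h_i^{(t+1)}\big).
$$

The function $D_i$ is continuous on $\mathbb R^n_+$, so passing to the limit along a subsequence that converges to $h^*$ gives (3). ∎

## Appendix C. Proof of Lemma 2

*Step 1: $g$ is bounded on the complex solutions.* Let $h\in\mathbb C^n$ solve (6), and put $v=Wh-x$ and $g=W^Tv$. If $|h_i|^z>2\tau$, then $|\tau+h_i^z|\ge|h_i|^z/2>0$, and (6) gives $|h_ig_i|\le2\mu z$. Otherwise $|h_ig_i|\le(2\tau)^{1/z}|g_i|$. Since $W$ and $x$ are real,

$$
\|v\|_2^2=\sum_i\overline{h_i}\,g_i-x^Tv\le2n\mu z+(2\tau)^{1/z}\|W^Tv\|_1+\|x\|_2\|v\|_2.
$$

The right side grows at most linearly in $\|v\|_2$. Hence $v$ and $g$ are bounded independently of the solution $h$.

*Step 2: every solution is algebraic over the data.* Let $K$ be the countable field generated over $\mathbb Q$ by $\mu$, $\tau$ and the entries of $W$ and $x$. Let $h$ solve (6), and suppose that some $\theta_1=g_i(h)$ is transcendental over $K$. Extend it to a transcendence basis $\theta_1,\dots,\theta_k$ of $E=K(h_1,\dots,h_n)$ over $K$.

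For any integer $N$, there is an automorphism of $K(\theta_1,\dots,\theta_k)$ that sends $\theta_1$ to $\theta_1+N$ and fixes $K$ and the other $\theta_j$. An embedding of a field into an algebraically closed field extends to every algebraic extension [12, Chapter V, §2]. This automorphism therefore extends to an embedding $\varphi:E\to\mathbb C$.

The coefficients of (6) lie in $K$, so $\varphi(h)$ is again a solution, and $g_i(\varphi(h))=\theta_1+N$. For large $N$ this contradicts Step 1. Thus every $g_i=g_i(h)$ is algebraic over $K$.

By (6), $h_i$ is a root of the polynomial $g_is^{z+1}+\mu zs^z+\tau g_is$ in $s$, which is non-zero whether or not $g_i=0$. So $h_i$ is algebraic over $K$ as well. Only countably many complex numbers are algebraic over $K$. ∎

## Appendix D. Proof of Theorem 2

Fix $i$. The steps tend to zero by Theorem 1, so every number between $\liminf_t h_i^{(t)}$ and $\limsup_t h_i^{(t)}$ is a subsequential limit of $h_i^{(t)}$. By boundedness, each such number is the $i$'th entry of a limit point of $h^{(t)}$. Limit points solve (6), so by Lemma 2 there are at most countably many of them. The interval is therefore a single point. Hence $h^{(t)}$ converges to some $h^*$, which satisfies (3).

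Suppose that $h_i^{(0)}>0$ and $\partial_iF(h^*)<0$. Then $b_i>D_i(h^*)\ge0$, so $h_i^{(t)}>0$ for all $t$, and $r_i>1$ for all large $t$. A positive sequence that is eventually increasing has a positive limit. Thus $h_i^*>0$, contradicting (3). This proves (4) for such $i$. Under (C1), Corollary 1 gives (4) for all $i$. ∎

## Appendix E. Proof of the Claims in Section 3.4

*Setting $\tau=0$, with $z=2$.* The bound $h_i^+\le b_i/A_{ii}$ and the monotonicity of $F$, now with values in $[-\infty,\infty)$, hold as in Appendix A. For $h_i>0$ we have $r_i\le b_ih_i/(2\mu)$. So once $b_ih_i\le\mu$, the entry is at least halved at every later step and tends to zero.

Let $I$ be the set of indices for which this never happens. Those entries stay bounded away from zero. For large $t$, apply the computation of Appendix A to

$$
\tfrac12\|x-Wh\|_2^2+\mu\sum_{i\in I}\log h_i^2+\sum_{i\notin I}b_ih_i,
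$$

which is bounded below along the iterates. An index $i\notin I$ contributes only $h_i(Ah)_i(r_i^2-1)/2\le0$, so (5) holds for this function with the sum restricted to $I$.

As in Appendix B, the steps tend to zero, and every limit point has $D_i=b_i$ on $I$. Limit points vanish off $I$, so they solve (6) with $\tau=0$. The first paragraph of Appendix D gives convergence to a point $h^*$, and $F(h^{(t)})\to F(h^*)$ by continuity.

*Freezing entries.* A frozen entry is constant and has $r_i=1$. The displayed inequalities of Appendix A and the identity for the linear term remain valid, so (5) is unchanged. Appendix B then gives (3) for every entry not frozen at a positive value.

Let $P$ be the set of entries that are eventually frozen at a positive value. At a limit point, the other entries solve (6) with the columns in $P$ deleted from $W$ and with $x$ replaced by the fixed real vector $x-\sum_{i\in P}h_iW_{(:,i)}$. Lemma 2 allows this vector, so Appendix D applies to those entries. ∎
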